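# Sharp Dimension Limits for Global Quantile Screening With Sample-Based Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cui and Peng (2026) rank covariates by an integral of squared studentized regression quantiles, with standard errors obtained by perturbing the estimating equation. We determine how many covariates this utility can rank. For a bounded continuous covariate independent of the response, and under regularity conditions, we find the exact logarithmic tail of the utility at polynomial thresholds. The tail changes from exponential decay to a power law of index $\gamma\sqrt n$, with $\gamma$ explicit. Suppose a fixed number of marginal signals of fixed strength are mixed with independent noise covariates of this kind. Then keeping at most $n$ top-ranked covariates succeeds below $\log p=\gamma\sqrt n\log n$ and returns only noise above it. The limit drops to order $\sqrt n$ for correlated continuous pairs, and rises to at least order $n$ for single noise covariates with finitely many values. Enlarging the perturbation restores the range $\log p=o(n)$ for regular groups of bounded size.

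*Key words and phrases:* Interval quantile independence; Large deviations; Quantile regression; Studentization; Variable screening.

## 1. Introduction

A screening procedure orders a large number $p$ of covariates by a marginal utility and keeps the first few. The utility may be a correlation (Fan and Lv, 2008), a fitted conditional quantile (He et al., 2013), or an index of dependence over an interval of quantile levels (Zhu et al., 2018). A relevant covariate has to outscore nearly all irrelevant ones, so the admissible $p$ is decided by the far tail of the utility under independence.

Cui and Peng (2026) proposed a utility $\widehat T$ that accommodates groups, discrete covariates and effects that vary with the quantile level. It integrates squared Wald statistics from a working linear quantile regression. The standard errors come from the sample-based method of Peng and Fine (2009), which needs no bandwidth. The procedure is intended for $\log p=O(n^c)$ with $c<1$. For $1/4<\zeta\le1/2$, their Theorem 2 states that

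$$
\operatorname{pr}\Big(\max_l|\widehat T_l-T_l|\ge cn^{\zeta+1/2}\Big)\le p\,\upsilon\, n^{1/2-\zeta}\exp(-\eta n^{4\zeta-1}),\tag{1.1}
$$

where $T_l$ is the population utility of group $l$ and $\upsilon,\eta$ are positive constants.

Experience with means suggests that studentization is harmless here. Self-normalized sums have exponentially small large deviation probabilities without moment assumptions (Shao, 1997), and Chang et al. (2013) used self-studentization for screening. Fan et al. (2007) studied how many $t$-statistics can be calibrated at once, and Delaigle and Hall (2012) studied the damage that heavy-tailed data do to rankings.

A standard error for a quantile, however, rests on few observations. Its effect on the central part of the distribution was analyzed by Hall and Sheather (1988), Goh and Knight (2009) and Kaplan (2015). We owe to that literature the view of such a standard error as having few degrees of freedom. Limit theory for quantile Wald processes now extends to high-dimensional models (Jacobson et al., 2026). We know of no earlier result giving the large deviation rate of a studentized regression quantile process, or the ranking limit that it implies.

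In this work, we obtain both. The mechanism is accidental collinearity. A noise covariate can place order $\sqrt n$ observations almost on a sloping line. The fitted slope then barely responds to the perturbations, and its standard error nearly vanishes over a short range of levels. For signals of fixed strength and independent bounded noise, the resulting limits are as follows.

| Noise | Limit on $\log p$ |
|---|---|
| Single covariates with finitely many values | at least of order $n$ |
| Single continuous covariates | $\{\gamma+o(1)\}\sqrt n\log n$ |
| Correlated continuous pairs | of order $\sqrt n$ |
| The same pairs, perturbation multiplied by $u\in[1,n^{1/2-a}]$ | of order $u\sqrt n$ |

In particular, (1.1) fails for every $\zeta>3/8$ when the covariates are independent uniform variables and the response is an independent normal or uniform variable.

## 2. Tails of the Global Test Statistic

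### 2.1 Formulation of the statistic

Let $X\in\mathbb R^J$ be a group of fixed size, and let $Z=(1,X^{\mathsf T})^{\mathsf T}$. Coordinates are indexed by $0,\ldots,J$, with unit vectors $e_0,\ldots,e_J$. We observe $n$ independent copies of $(X,Y)$ and write $\mathbf Y=(Y_1,\ldots,Y_n)$. Fix $\Delta=[\tau_L,\tau_U]$ with $0<\tau_L<\tau_U<1$.

Let $\rho_\tau(r)=r\{\tau-I(r\le0)\}$ (Koenker and Bassett, 1978). Let $\widehat\theta(\tau,t)$ be any measurably chosen minimizer of

$$
\mathcal L_\tau(\theta)-t^{\mathsf T}\theta,\qquad \mathcal L_\tau(\theta)=\sum_{i=1}^n\rho_\tau(Y_i-Z_i^{\mathsf T}\theta).
$$

This is the generalized solution of the estimating equation with right side $t$. Write $\widehat\theta(\tau)=\widehat\theta(\tau,0)$. For a *step* $u\ge1$, put $m=u\sqrt n$ and

$$
\widehat\Sigma(\tau)=\frac1n\sum_iZ_iZ_i^{\mathsf T}\big[I\{Y_i\le Z_i^{\mathsf T}\widehat\theta(\tau)\}-\tau\big]^2,\qquad t_k(\tau)=m\widehat\Sigma(\tau)^{1/2}e_k,
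$$

$$
\widehat\sigma_j^2(\tau)=\frac{n^2}{m^2}\sum_{k=0}^J\big\{\widehat\theta_j(\tau,t_k(\tau))-\widehat\theta_j(\tau)\big\}^2,\qquad
\widehat T=\max_{1\le j\le J}\int_\Delta\frac{n\widehat\theta_j(\tau)^2}{\widehat\sigma_j^2(\tau)}\,d\tau .
$$

A positive number divided by zero is infinite. The choice $u=1$ gives the statistic of Cui and Peng (2026), with their steps (1.a)–(1.d). All results hold with or without empirical standardization of the variables.

Let $\widetilde\theta(\tau)$ solve $E[Z\{I(Y\le Z^{\mathsf T}\theta)-\tau\}]=0$. The following condition allows misspecification of the working model, and allows the law to depend on $n$.

**Condition A.** The components of $X$ have mean zero and variance one. For a constant $C_0$ and all $\tau\in\Delta$:

- $\|X\|$, $\|\widetilde\theta(\tau)\|$ and the conditional density $f(y\mid x)$ are at most $C_0$;
- $f(y\mid x)$ is $C_0$-Lipschitz in $y$ on $|y-z^{\mathsf T}\widetilde\theta(\tau)|\le1/C_0$;
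- the eigenvalues of $A(\tau)=E[ZZ^{\mathsf T}f\{Z^{\mathsf T}\widetilde\theta(\tau)\mid X\}]$ are at least $1/C_0$.

Let $\Sigma(\tau)$ be the population version of $\widehat\Sigma(\tau)$, and define

$$
\sigma_j^2=(A^{-1}\Sigma A^{-1})_{jj},\qquad T=\max_{1\le j\le J}\int_\Delta n\widetilde\theta_j^2/\sigma_j^2\,d\tau .
$$

Under Condition A, $T=O(n)$. A signal of fixed strength has $T$ of order $n$.

**Condition N.** The variables $X$ and $Y$ are independent, with fixed laws. The vector $X$ is bounded, with standardized components and nonsingular covariance. The response has quantile function $q$ and a bounded density $f$ that is positive and Lipschitz near $[q(\tau_L),q(\tau_U)]$.

We call such an $X$ *noise*. It is *continuous noise* if its support is convex and it has a density that is positive and continuous in the interior of the support.

Write $v(\tau)=\{\tau(1-\tau)\}^{1/2}$ and $\Omega=E(ZZ^{\mathsf T})$. Noise satisfies Condition A, with $\widetilde\theta=qe_0$, $\Sigma=v^2\Omega$ and $T=0$. Throughout, $a\in(0,1/2)$ is arbitrary and fixed, and $c,C$ denote positive constants that do not depend on $n$.

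### 2.2 The exact tail for a single covariate

For $J=1$, let $x_-<0<x_+$ be the endpoints of the support of $X$. Put $R=x_+-x_-$ and

$$
\gamma=\frac{\min_\Delta v}{R}\times\begin{cases}1,&x_-\le-1,\\ 1+x_+/2,&x_->-1.\end{cases}
$$

Let $\lambda$ be the largest eigenvalue, on $L^2(\Delta)$, of the kernel $(\tau\wedge\tau'-\tau\tau')/\{v(\tau)v(\tau')\}$. Define

$$
I_n(\nu)=\min\Big\{\frac{\nu}{2\lambda},\ \gamma\sqrt n\log\nu\Big\}.
$$

**Theorem 1.** *Let $J=u=1$, and let $X$ be continuous noise with $x_-\ne-1$. If $n^a\le\nu_n\le n^{1/a}$, then*

$$
-\log\operatorname{pr}(\widehat T>\nu_n\mid\mathbf Y)\big/I_n(\nu_n)\to1
$$

*in probability. The same limit holds for the unconditional probability.*

The first branch is the tail of the fixed-dimensional limit law. The second takes over at $\nu\sim\lambda\gamma\sqrt n\log n$, and corresponds to the power law $\nu^{-\gamma\sqrt n}$. Conditioning on $\mathbf Y$ matters for screening, because all covariates share one response vector.

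Symmetric continuous noise always has $x_-<-1$. For uniform noise and $\Delta=[0.2,0.8]$, we get $\gamma=0.4/\sqrt{12}\approx0.115$. The asymmetry in the formula arises because the perturbations are one-sided.

### 2.3 Groups and larger steps

**Theorem 2.** *Let $X$ be continuous noise and let $1\le u\le n^{1/2-a}$. The following bounds hold with probability tending to one.*

*(a) For every fixed $J$,*
$$\operatorname{pr}(\widehat T>n^{1/a}\mid\mathbf Y)\ge\exp(-Cu\sqrt n\log n).$$
*This remains true if the step is selected from the data within a fixed factor of $u$.*

*(b) If $J=2$ and the two components have nonzero correlation, then*
$$\operatorname{pr}(\widehat T>n^{1/a}\mid\mathbf Y)\ge\exp(-Cu\sqrt n).$$

In (b), the intercept and the second slope absorb the perturbations while the first slope stays fixed. Only $o(m)$ observations need to be aligned precisely, which removes the logarithm. The next theorem shows that the order in (b) is the worst possible.

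**Theorem 3.** *Under Condition A, let $1\le u\le c\sqrt n$ and $C\log n\le\ell\le cu\sqrt n$. With probability at least $1-Ce^{-\ell}$,*

$$
\big|\widehat T^{1/2}-T^{1/2}\big|\le C\Big\{\Big(\frac{\ell}{u\sqrt n}\Big)^{1/2}+\frac u{\sqrt n}\Big\}T^{1/2}+C\ell^{1/2}.
$$

*The constants depend only on $C_0$, $J$ and $\Delta$.*

The proofs are in Sections S1–S3 of the Supplementary Material.

## 3. Limits of Screening in Ultra-high Dimensions

### 3.1 The screening boundary

Consider $L$ groups of bounded size, so that $L$ and $p$ have the same order. The first $s$ groups, with $s$ fixed, are *signals* satisfying Condition A. The others are independent copies of one noise vector, jointly independent of the response and the signals. Let $T_{\min}$ be the smallest population utility of a signal.

The procedure keeps the $d_n$ groups with the largest $\widehat T$, where $s\le d_n\le n$. This includes the customary choice $d_n=\lfloor n/\log n\rfloor$.

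**Theorem 4.** *Suppose that the groups are single covariates, $u=1$, the noise is as in Theorem 1, and $T_{\min}\ge n^a$. For each $\epsilon>0$, the following hold with probability tending to one.*

*(a) If $\log p\le(1-\epsilon)I_n(T_{\min})$, the signals occupy the first $s$ ranks.*

*(b) If $\log p\ge(1+\epsilon)I_n(T_{\min})$, some signal is discarded.*

*(c) If $\log p\ge(1+\epsilon)\gamma\sqrt n\log n$, every signal is discarded.*

When $T_{\min}$ has order $n$, we have $I_n(T_{\min})\sim\gamma\sqrt n\log n$. The boundary then does not depend on the effect sizes.

**Corollary 1.** *Suppose that the noise is continuous and $1\le u\le n^{1/2-a}$. With probability tending to one, every signal is discarded if $\log p\ge Cu\sqrt n\log n$. If the noise groups are correlated pairs, $\log p\ge Cu\sqrt n$ suffices.*

Remark 1: Let all covariates be independent noise as in Theorem 1. For $\zeta>3/8$, take $\log p\sim n^{c'}$ with $1/2<c'<4\zeta-1$. The right side of (1.1) tends to zero. By Theorem 1 and independence given $\mathbf Y$, the left side tends to one. This does not contradict retention of the signals by a fixed cutoff, since a cutoff places no bound on the number of retained covariates.

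Remark 2: Random grouping, as in the two-step procedure of Cui and Peng (2026), does not avoid the problem. In the setting of Theorem 4, with probability tending to one as $p\to\infty$, no random group of fixed size contains two signals. A signal joined with independent noise still satisfies Condition A. Conditionally on the grouping, Corollary 1 shows that a first step keeping at most $n$ groups loses every signal once $\log p\ge C\sqrt n\log n$.

### 3.2 Recovering exponential dimension

A larger step extends the range. The next result requires no independence between groups.

**Corollary 2.** *Suppose that all groups satisfy Condition A with common constants, $1\le u\le c\sqrt n$, and $\log(np)\le cu\sqrt n$. With probability tending to one, for all $l$,*

$$
|\widehat T_l^{1/2}-T_l^{1/2}|\le\tfrac12T_l^{1/2}+C\{\log(np)\}^{1/2}.
$$

*In particular, for a sufficiently large $C'$, every group with $T_l\ge C'\log(np)$ outranks every group with $T_l=0$.*

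Corollaries 1 and 2 give the last two rows of the table in Section 1. Taking $u=c\sqrt n$ covers all $\log p=o(n)$. It also separates utilities of order $\log(np)$ from zero, whereas (1.1) resolves only differences larger than $n^{3/4}$.

For discrete noise, the original step is enough.

**Theorem 5.** *In the model of Section 3.1, suppose that the groups are single covariates, $u=1$, and the noise takes finitely many values. If $\log p\le cn$ and $T_{\min}\ge C\log(np)$, then the signals occupy the first $s$ ranks with probability tending to one.*

The proofs for this section are in Section S4.

## 4. Remarks

The sample-based standard error effectively uses order $u\sqrt n$ observations. In the worst case, that number, rather than $n$, limits $\log p$. Avoiding a bandwidth therefore has a price in screening that fixed-dimensional consistency does not reveal.

Our results are first-order asymptotics and do not conflict with good simulation performance at moderate $p$. We have not determined the constant for groups or for $x_-=-1$. We treat the integral over $\Delta$ exactly, and a coarse grid may change $\gamma$.

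The regularity conditions and further algorithmic details of Cui and Peng (2026) are in a supplement that we have not seen. Our comparison with (1.1) concerns the statistic defined in their main text, under the conditions stated here. Theorem 2(a) shows that tuning the step within a bounded range does not alter that comparison.

## Supplementary Material

### S1. Preliminaries and proof of Theorem 3

Put

$$
N(\theta)=\sum_iZ_iI(Y_i\le Z_i^{\mathsf T}\theta),\qquad \bar N=N-EN,\qquad S(\theta,\tau)=N(\theta)-\tau\sum_iZ_i .
$$

The vector $S(\theta,\tau)$ is a subgradient of $\mathcal L_\tau$. Almost surely, no hyperplane $y=z^{\mathsf T}\theta$ contains more than $J+1$ observations. Hence

$$
\|S\{\widehat\theta(\tau,t),\tau\}-t\|\le C.\tag{S.1}
$$

We use the following *convexity argument*. If $(\theta-\theta')^{\mathsf T}\{S(\theta,\tau)-t\}>0$ on a sphere centered at $\theta'$, then minimizers exist and lie in the enclosed ball. Let $\Theta=\{\theta:\|\theta\|\le C_0+1\}$.

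**Lemma S1.** *Under Condition A, for $C\log n\le\ell\le cn$ there is an event $\mathcal E(\ell)$, of probability at least $1-Ce^{-\ell}$, with the following properties. Minimizers exist for $\|t\|\le cn$. For all $\theta,\theta'\in\Theta$ and $\tau\in\Delta$,*

$$
\|\bar N(\theta)-\bar N(\theta')\|\le C\{(n\ell\|\theta-\theta'\|)^{1/2}+\ell\},\tag{S.2}
$$

$$
\Big\|\frac1n\sum_iZ_i-e_0\Big\|+\|\widehat\theta-\widetilde\theta\|+\max_k\|t_k/m-\Sigma^{1/2}e_k\|\le C(\ell/n)^{1/2}.\tag{S.3}
$$

*Proof.* Cover $\Theta$ by a grid of mesh $1/n$. For two grid points, the summands in (S.2) are bounded and have variance at most $C\|\theta-\theta'\|$. Rounding to a grid point $\vartheta$ changes $N$ by at most a constant times

$$
\#\{i:|Y_i-Z_i^{\mathsf T}\vartheta|\le C/n\},\tag{S.4}
$$

which has bounded mean. Bernstein's inequality and a union bound give (S.2).

The same argument bounds $S-ES$ uniformly by $C(n\ell)^{1/2}$, and also applies with $Z_iZ_i^{\mathsf T}$ in place of $Z_i$. Near $\widetilde\theta$, we have $(\theta-\widetilde\theta)^{\mathsf T}ES(\theta,\tau)\ge cn\|\theta-\widetilde\theta\|^2$. The convexity argument gives existence and the bound on $\widehat\theta$.

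It follows that $\|\widehat\Sigma-\Sigma\|\le C(\ell/n)^{1/2}$. Since $\Sigma$ is uniformly positive definite, the square roots satisfy the same bound. ∎

Empirical standardization writes $Z=HZ'$, where $\|H-I\|\le C(\ell/n)^{1/2}$ on this event. In the original coordinates, its only effect on $\widehat T$ is to replace $t_k$ by $mH(H^{-1}\widehat\Sigma H^{-\mathsf T})^{1/2}e_k$. This preserves (S.3), the only property of $t_k$ that we use. Standardizing $Y$ has no effect.

Fix a large constant $K$. Call $\tau$ *$\eta$-regular* if

$$
\|\bar N(\theta)-\bar N\{\widehat\theta(\tau)\}\|\le\eta m\quad\text{whenever }\|\theta-\widehat\theta(\tau)\|\le Km/n.
$$

**Lemma S2.** *Let $(\ell/n)^{1/2}+m/n\le\eta\le c$. On $\mathcal E(\ell)$, every $\eta$-regular level satisfies $\max_j|\widehat\sigma_j/\sigma_j-1|\le C\eta$.*

*Proof.* By (S.1), (S.3) and the Lipschitz condition,
$$S(\theta,\tau)=nA(\theta-\widehat\theta)+O(\eta m)$$
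on the stated ball. For large $K$ and small $\eta$, the convexity argument places every perturbed solution in that ball. Thus
$$(n/m)\{\widehat\theta(\tau,t_k)-\widehat\theta(\tau)\}=A^{-1}\Sigma^{1/2}e_k+O(\eta).$$
Square coordinate $j$ and sum over $k$. ∎

*Proof of Theorem 3.* By (S.2), on $\mathcal E(\ell)$ all levels are $\eta$-regular with $\eta=C\{(\ell/m)^{1/2}+m/n\}$. Apply Lemma S2, (S.3) and the triangle inequality in $L^2(\Delta)$. ∎

### S2. The upper bound and the exponential branch in Theorem 1

In this section, $J=u=1$ and Condition N holds. Thus $\Omega=I$ and $\sigma_1=v/f(q)$.

**Lemma S3.** *For each small $\epsilon>0$ there is $c_\epsilon>0$ such that the following holds on $\mathcal E(c_\epsilon n)$, for large $n$. At every $\tau\in\Delta$, at least $(2\gamma-\epsilon)\sqrt n$ observations satisfy*
$$|Y_i-Z_i^{\mathsf T}\widehat\theta(\tau)|\le3R\widehat\sigma_1(\tau)/\sqrt n.$$

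*Proof.* Use coordinates in the basis $z_+=(1,x_+)^{\mathsf T}$, $z_-=(1,x_-)^{\mathsf T}$. Each $Z_i$ has nonnegative coordinates that sum to one. In units of $v\sqrt n/R$, the vectors $0$, $v\sqrt n e_0$ and $v\sqrt n e_1$ have coordinates

$$
(0,0),\qquad(-x_-,x_+),\qquad(1,-1).\tag{S.5}
$$

By (S.1) and (S.3), these are the values of $N-N(\widehat\theta)$ at the three fitted lines, up to an error that can be made arbitrarily small by the choice of $c_\epsilon$.

If one line lies above another throughout $[x_-,x_+]$, both coordinates of $N$ are ordered in the same way. Hence the first and third lines cross in that interval. If $x_->-1$, the second and third also cross.

Each perturbed slope differs from $\widehat\theta_1$ by at most $\widehat\sigma_1/\sqrt n$. All lines involved in these crossings therefore lie in the stated strip.

The number of observations in the strip is at least the sum of the ranges of the two coordinates of $N$ over those lines. In (S.5), this sum is $2$ for the first and third lines. It is $2+x_+$ for all three when $x_->-1$. ∎

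For $0<h<1$, a fixed strip of width $Ch/\sqrt n$ contains at least $k$ observations with probability at most $\binom nk(Ch/\sqrt n)^k$. Covering $\Theta$ at mesh $h/\sqrt n$ gives, for small $h$,

$$
\operatorname{pr}\big(\inf_\Delta\widehat\sigma_1<h\big)\le Ce^{-c_\epsilon n}+Cnh^{-2}(Ch)^{(2\gamma-\epsilon)\sqrt n}.\tag{S.6}
$$

The next lemma shows that the standard error can be inaccurate only on a short set of levels. Define

$$
T^\circ=\int_\Delta n\widehat\theta_1^2/\sigma_1^2\,d\tau,\qquad W_k(\tau)=\frac{S_k\{\widetilde\theta(\tau),\tau\}}{v(\tau)\sqrt n}\quad(k=0,1),
$$

and let $\|\cdot\|_2$ be the norm of $L^2(\Delta)$.

**Lemma S4.** *Fix $\epsilon>0$ and $0<\kappa<1/20$, and put $\ell=n^{1/2+\kappa}$. Outside an event of probability at most $Ce^{-\ell}$, we have $T^\circ\le C\ell$ and*

$$
(1-\epsilon)T^\circ-Cn^{6\kappa}\le\widehat T\le(1+\epsilon)T^\circ+Cn^{6\kappa}/\inf_\Delta\widehat\sigma_1^2,\tag{S.7}
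$$

$$
\big|(T^\circ)^{1/2}-\|W_1\|_2\big|\le o(1)(\|W_0\|_2+\|W_1\|_2)+Cn^{2\kappa}.\tag{S.8}
$$

*Proof.* Work on $\mathcal E(\ell)$, where $n\widehat\theta_1^2\le C\ell$ uniformly. Let $\theta,\theta'$ be within $C(\ell/n)^{1/2}$ of the segment $\{q(\tau)e_0:\tau\in\Delta\}$. By (S.2) and the arithmetic–geometric mean inequality,

$$
N(\theta')-N(\theta)=n\bar f(\theta'-\theta)+o(n\|\theta'-\theta\|)+O(n^{1/2+2\kappa}),\tag{S.9}
$$

where the scalar $\bar f\in[c,C]$ is the average of $f$ between the two intercepts. Applying this to $\widetilde\theta(\tau)$ and $\widehat\theta(\tau)$, and using (S.1), proves (S.8).

Next apply (S.9) to the fits at levels $\tau,\tau'$ with $\tau'-\tau\ge n^{-1/2+3\kappa}$. This gives
$$\bar f\{\widehat\theta(\tau')-\widehat\theta(\tau)\}=(\tau'-\tau)\{e_0+o(1)\}.$$
Strips of width $Cn^{-1/2}$ around these two lines are therefore disjoint over $[x_-,x_+]$.

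Fix a small $\eta>0$, and suppose that $\tau$ is not $\eta$-regular. Round $\widehat\theta(\tau)$ and a violating $\theta$ to the grid of Lemma S1. Then either a signed coordinate of the increment of $\bar N$ between the grid points, or a centered count (S.4), exceeds $c\eta\sqrt n$. Consequently,
$$\sum_i\{g(X_i,Y_i)-Eg\}\ge c\eta\sqrt n$$
for some $g$ in a deterministic family of at most $n^C$ functions. These functions satisfy $|g|\le C$ and $Eg^2\le Cn^{-1/2}$. The selected $g$ vanishes outside a strip of width $Cn^{-1/2}$ around the fit at $\tau$.

Let $k=\lceil n^{2\kappa}\rceil$. If the irregular levels have measure greater than $2kn^{-1/2+3\kappa}$, we can select $k$ of them that are pairwise $n^{-1/2+3\kappa}$ apart. Their functions $g$ have disjoint supports.

The sum of any fixed $k$ functions with disjoint supports is bounded by $C$ and has variance at most $Ckn^{-1/2}$. By Bernstein's inequality and a union bound, the event just described has probability at most
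$$n^{Ck}\exp(-c\eta^2k\sqrt n)\le e^{-\ell}.$$

Otherwise, the integral of $n\widehat\theta_1^2$ over the irregular levels is at most $Cn^{6\kappa}$. Lemma S2 handles the remaining levels and gives (S.7). ∎

We use the following form of Bousquet's (2002) inequality. Let $\xi_i$ be i.i.d. centered elements of a separable Hilbert space, with $\|\xi_i\|\le B$ and largest covariance eigenvalue $\lambda$. Then $V=\|\sum_{i\le n}\xi_i\|$ satisfies

$$
\operatorname{pr}(V\ge EV+r)\le\exp\{-r^2/(2n\lambda+4B\,EV+2Br/3)\}.
$$

Both $W_0$ and $W_1$ have the covariance kernel of Section 2.2, and $E\|W_k\|_2\le1$. For $r\to\infty$ with $r=o(n)$, it follows that

$$
\operatorname{pr}(\|W_k\|_2^2>r)\le\exp[-\{1-o(1)\}r/(2\lambda)].\tag{S.10}
$$

*Upper bound on the tail.* Write $\nu=\nu_n$ and take $6\kappa<a$. Outside the exceptional event of Lemma S4, $\widehat T>\nu$ implies

$$
T^\circ>(1-3\epsilon)\nu\qquad\text{or}\qquad\inf_\Delta\widehat\sigma_1^2<Cn^{6\kappa}/(\epsilon\nu).
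$$

The first alternative is impossible if $\nu>n^{0.6}$. Otherwise, by (S.8), it implies $\|W_0\|_2^2>2\nu$ or $\|W_1\|_2^2>(1-4\epsilon)\nu$, and (S.10) applies.

By (S.6), the second alternative has probability at most
$$\exp[-\{\gamma-\epsilon/2-o(1)\}\sqrt n(\log\nu-6\kappa\log n)].$$
Since $I_n(\nu)=o(\ell)$, and $\epsilon,\kappa$ are arbitrarily small,
$$\operatorname{pr}(\widehat T>\nu)\le\exp[-\{1-o(1)\}I_n(\nu)].$$
Markov's inequality gives the conditional version.

*Lower bound on the exponential branch.* All our lower bounds use the standard change-of-measure inequality

$$
\log P(\mathcal A)\ge-\{\mathrm{KL}(Q\|P)+\log2\}/Q(\mathcal A).\tag{S.11}
$$

This branch attains the minimum only if $\nu=O(\sqrt n\log n)$, which we now assume. Let $\varphi$ be a unit eigenfunction for $\lambda$, and put
$$c_i=\int_\Delta\varphi(\tau)\,[I\{Y_i\le q(\tau)\}-\tau]/v(\tau)\,d\tau .$$
These numbers are bounded, and $n^{-1}\sum c_i^2\to\lambda$ in probability.

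Given $\mathbf Y$, multiply the law of $X_i$ by $1+hc_ix$, where $h=(1+3\epsilon)(n\nu)^{1/2}/\sum c_i^2=o_p(1)$. Under the new law, $\langle W_1,\varphi\rangle$ has mean $(1+3\epsilon)\nu^{1/2}$ and bounded variance. The divergence is $\{1+o_p(1)\}(1+3\epsilon)^2\nu/(2\lambda)$.

Apply (S.11) to the event $\|W_1\|_2\ge(1+2\epsilon)\nu^{1/2}$. The norm $\|W_0\|_2$ depends only on $\mathbf Y$ and is $O_p(1)$. By (S.7) and (S.8), the event forces $\widehat T>\nu$ outside the exceptional set of Lemma S4. With probability tending to one, that set has conditional probability at most $e^{-\ell/2}$, which is negligible. Thus
$$-\log\operatorname{pr}(\widehat T>\nu\mid\mathbf Y)\le\{1+o_p(1)\}\nu/(2\lambda).$$

### S3. The power-law branch and proof of Theorem 2

Let $X$ be continuous noise and let $\sqrt n\le m\le n^{1-a}$. Let $\mathcal Y_n$ be the event that:

- every interval of length $h$ contains at most $C(nh+\log n)$ responses;
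- the empirical distribution function of $Y$ is uniformly within $n^{-1/3}$ of the true one.

Then $\operatorname{pr}(\mathcal Y_n)\to1$. The first property follows from Bernstein's inequality for cells of probability about $(\log n)/n$, and the second from the Dvoretzky–Kiefer–Wolfowitz inequality. We condition on $\mathbf Y\in\mathcal Y_n$.

Fix $\tau_0$ in the interior of $\Delta$, and write $q=q(\tau_0)$ and $v=v(\tau_0)$. Put

$$
b=(m/n)^{1/2},\qquad\theta_*=qe_0+be_1,\qquad t_k^0=mv\Omega^{1/2}e_k,\qquad t_{-1}=t_{-1}^0=0.
$$

Note that $n^{-1/4}\le b\le n^{-a/2}$ and $m^{1/2}\le mb$.

Call $\theta$ *admissible* if $\theta_1=b$ and $\|\theta-\theta_*\|\le b^2$. All points within vertical distance $b^2$ of an admissible hyperplane lie in a strip
$$\mathcal H=\{(x,y):|y-z^{\mathsf T}\theta_*|\le Cb^2\}.$$
Call $i$ *near* if $|Y_i-q|\le Cb$, and *far* otherwise. The constant is chosen so that a far observation cannot lie in $\mathcal H$ and is on the same side of it for all covariate values. There are $O(nb)$ near indices.

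#### S3.1 A configuration that fixes one slope

For $0<\delta\le b^2$, let $\mathcal D(\theta)$ be the set of vectors $\sum_iw_iZ_i-N(\theta_*)$ with

$$
w_i=1\ \text{ if }Y_i-Z_i^{\mathsf T}\theta<-\delta,\qquad w_i=0\ \text{ if }Y_i-Z_i^{\mathsf T}\theta>\delta,\qquad w_i\in[0,1]\ \text{ otherwise}.
$$

This set is convex and centrally symmetric. For admissible $\theta$, it does not depend on the far covariates.

**Lemma S5.** *Let $\theta^{(-1)},\ldots,\theta^{(J)}$ be admissible, not necessarily distinct, and let $m/\log^3n\le\mu\le m$. Let $\mathcal A$ be the event that $\mathcal H$ contains at most $Cm$ observations and that, for some vector $o$, each $\mathcal D(\theta^{(k)})$ contains the ball of radius $\mu$ centered at $o+t_k^0$. With probability tending to one,*

$$
\operatorname{pr}\Big(\widehat T\ge\frac{cm\mu^3}{n^3\delta^2}\,\Big|\,\mathbf Y\Big)\ge e^{-Cm}\operatorname{pr}(\mathcal A\mid\mathbf Y)-e^{-(m\log^2n)/2}.
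$$

*Proof.* Fix near covariates in $\mathcal A$ and a corresponding $o$. Then $\|o\|=O(m)$. Choose $\tau_1$ so that $S_0(\theta_*,\tau_1)=-o_0$. This level does not depend on the far covariates, and $\tau_1=\tau_0+O(b)$.

We first show that, with conditional probability at least $e^{-Cm}$,

$$
\|S(\theta_*,\tau_1)+o\|\le mb\log n.\tag{S.12}
$$

For this, $\sum_{\rm far}c_iX_i$ must approximate a prescribed vector of norm $O(nb)$. Here $c_i=I(Y_i<q)-\tau_1$ is bounded away from zero.

Reserve $\lceil K'm\rceil$ far indices, with $K'$ a large constant. For the other far indices, multiply the law of $X_i$ by $1+c_ih^{\mathsf T}x$, choosing $\|h\|=O(b)$ so that their sum has the prescribed mean. The divergence is $O(nb^2)=O(m)$. By Chebyshev's inequality and (S.11), their sum is within $C\sqrt n\le Cm$ of the target with probability at least $e^{-Cm}$.

Given this outcome, use the same tilt on the reserved indices to remove the remaining discrepancy. Now $\|h\|\le C/K'$, so the tilt is a valid density. Its divergence is $O(m)$, and the sum fluctuates on the scale $m^{1/2}\le mb$. This proves (S.12).

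Intersect with $\mathcal E(m\log^2n)$. By Markov's inequality, its complement accounts for the subtracted term in the lemma. For $|\tau-\tau_1|\le c\mu/n$, we have
$$\|t_k(\tau)-t_k^0\|=O(mb\log n)=o(\mu).$$
Hence $S(\theta_*,\tau)+\mathcal D(\theta^{(k)})$ contains the ball of radius $\mu/2$ centered at $t_k(\tau)$.

Any element $g$ of this set has the form $\sum_i(w_i-\tau)Z_i$. Since $\rho_\tau(r)\ge(\tau-w)r$ for $w\in[0,1]$, every vector $d$ satisfies

$$
\mathcal L_\tau(\theta^{(k)}+d)\ge\mathcal L_\tau(\theta^{(k)})-Cm\delta+g^{\mathsf T}d .
$$

Taking $g=t_k+(\mu/2)d/\|d\|$ shows that
$$\|\widehat\theta(\tau,t_k)-\theta^{(k)}\|\le Cm\delta/\mu=o(b).$$

All the $\theta^{(k)}$ have first slope $b$. Therefore $\widehat\theta_1(\tau)\ge b/2$ and $\widehat\sigma_1(\tau)\le Cn\delta/\mu$. Integrating over $|\tau-\tau_1|\le c\mu/n$ completes the proof. ∎

#### S3.2 Planting observations

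A *band* is a set $\{(x,y):x\in B_r,\ |y-z^{\mathsf T}\theta_r|\le\delta_r\}$. Here $B_r$ is a fixed closed cube in the interior of the support, $\theta_r$ is admissible and $\delta_r\le b^2$. Consider finitely many bands, with positive *masses* $m_r=O(m)$.

On $\mathcal Y_n$, order $nb$ indices have $(Y_i-q)/b$ in the middle half of the first side of $B_r$. Choose disjoint pools $I_r$ of such indices, each of order $nb$. For $i\in I_r$, the conditional probability that $(X_i,Y_i)$ lies in band $r$ is at least $c\delta_r/b$.

Define a product law $Q$ for the near covariates as follows. Each $i\in I_r$ is *planted* with probability $\pi_r=m_r/|I_r|=O(b)$, in which case $X_i$ is drawn conditionally on lying in the band. Otherwise $X_i$ has its original law $P$.

The density ratio for one index is $1-\pi_r+\pi_rh_i$, where $h_i\le Cb/\delta_r$ is a density with respect to $P$. By Jensen's inequality, the $P$-mean of the logarithm of this ratio is nonpositive. The divergence for that index is thus at most $\pi_r\log(1+\pi_r\sup h_i)$. Summing gives

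$$
\mathrm{KL}(Q\|P)\le\sum_rm_r\log\{1+Cm/(n\delta_r)\}.\tag{S.13}
$$

Under $Q$, band $r$ receives $m_r+O_p(m^{1/2})$ planted observations. A strip of width $h$ has an expected number of unplanted observations at most $C(nh+\log n)$. In particular, $\mathcal H$ contains at most $Cm$ observations with $Q$-probability tending to one.

For a bounded function $g$ supported in $\mathcal H$, we also have, under $Q$,

$$
\sum_ig(X_i,Y_i)=\sum_iE_P\{g(X_i,Y_i)\mid\mathbf Y\}+\sum_rm_r\bar g_r+O_p(mb).\tag{S.14}
$$

Here $\bar g_r$ is an average of $g$ over band $r$ that does not depend on the masses. Indeed, removing the original laws of the planted indices changes the mean by $O(m\max_r\pi_r)$, and the variance is $O(m)$.

#### S3.3 Completion of the proof of Theorem 1

Let $J=1$ and $m=\sqrt n$. Fix a small $\epsilon$ and choose $\tau_0$ with $v\le\min_\Delta v+\epsilon$. Put
$$\delta=(n\nu)^{-1/2}/\log n.$$

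Use the coordinates and units of (S.5). A *pair of bands with masses $(\alpha_+,\alpha_-)$* means two bands around the same line, with masses $\alpha_\pm v\sqrt n/R$, over intervals within $\epsilon^2$ of $x_\pm$.

*Case $x_->-1$.* Plant one pair around $\theta_*$, with half-width $\delta$ and masses $(1+2\epsilon,\,1+x_++2\epsilon)$. After a translation, $\mathcal D(\theta_*)$ is within Hausdorff distance $O(\epsilon^2)+o_p(1)$ of
$$[-\epsilon,1+\epsilon]\times[-1-\epsilon,x_++\epsilon].$$
This rectangle contains all three targets in (S.5) with margin $\epsilon$. Take every $\theta^{(k)}$ equal to $\theta_*$.

*Case $x_-<-1$.* Let $\theta'=\theta_*+(b^2/\log n)e_0$, and plant three pairs:

| Central line | Half-width | Masses |
|---|---|---|
| $\theta_*$ | $\delta$ | $(1+2\epsilon,\ 1+2\epsilon)$ |
| $(\theta_*+\theta')/2$ | $b^2/(4\log n)$ | $(-x_--1-2\epsilon,\ x_+-2\epsilon)$ |
| $\theta'$ | $\delta$ | $(2\epsilon,\ 2\epsilon)$ |

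Only $o_p(\sqrt n)$ unplanted observations lie between the outer lines or within $\delta$ of them. After a common translation, $\mathcal D(\theta_*)$ and $\mathcal D(\theta')$ are therefore within $O(\epsilon^2)+o_p(1)$ of

$$
[-\epsilon,1+\epsilon]\times[-1-\epsilon,\epsilon]\qquad\text{and}\qquad(-x_-,x_+)+[-\epsilon,\epsilon]^2 .
$$

Take $\theta^{(-1)}=\theta^{(1)}=\theta_*$ and $\theta^{(0)}=\theta'$.

In both cases the sets are convex, so comparing support functions shows that a margin $\epsilon/2$ remains. Hence $Q(\mathcal A)\to1$ with $\mu=c\epsilon\sqrt n$.

The bands of half-width $\delta$ have total mass $\{2\gamma+O(\epsilon)\}\sqrt n$. Each unit of mass contributes $\{1/2+o(1)\}\log\nu$ to (S.13). The middle pair contributes only $O(\sqrt n\log\log n)$. By (S.11),
$$-\log\operatorname{pr}(\mathcal A\mid\mathbf Y)\le\{\gamma+O(\epsilon)+o(1)\}\sqrt n\log\nu .$$

The lower bound for $\widehat T$ in Lemma S5 is $c_\epsilon\nu\log^2n$, which exceeds $\nu$. Letting $\epsilon\downarrow0$ gives the power-law branch. Together with Section S2, this proves Theorem 1. ∎

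#### S3.4 Proof of Theorem 2

Take $\delta=n^{-2-1/a}$. The bound for $\widehat T$ in Lemma S5 then exceeds $n^{1/a}$.

Choose $J+1$ small cubes around affinely independent interior points. For every unit vector $d$, we have $|d^{\mathsf T}z|\ge c$ throughout at least one cube. An *anchor of mass $M$* at $\theta$ consists of one band over each cube, centered at $\theta$, with half-width $\delta$ and mass $M$. If $M/m^{1/2}\to\infty$, then with $Q$-probability tending to one, $\mathcal D(\theta)$ contains a ball of radius $cM$ around its center.

*(a)* Plant an anchor of mass $K'm$ at $\theta_*$, and take every $\theta^{(k)}=\theta_*$. For large $K'$, we have $Q(\mathcal A)\to1$ with $\mu=m$. The divergence is $O(m\log n)$, so (S.11) and Lemma S5 give the result.

If the step varies within a fixed factor of $u$, enlarge $K'$ so that the ball contains all corresponding multiples of the targets with margin $m$. The proof of Lemma S5 is unchanged.

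*(b)* The lower $2\times2$ block of $\Omega^{1/2}$ has diagonal entries $\omega_1$ and off-diagonal entries $\omega_2$, where $\omega_1>|\omega_2|>0$. Choose $0<h<|\omega_2|$ so that $(0,h)$ is interior to the support, and set $\xi=(-h,0,1)^{\mathsf T}$.

The four numbers $\xi^{\mathsf T}t_k^0/(mv)$ are $0,-h,\omega_2,\omega_1$, and they are distinct. List the targets in increasing order of these numbers as $t^{[1]},\ldots,t^{[4]}$. For a small fixed $\epsilon$, assign to $t^{[l]}$ the admissible hyperplane
$$\theta^{[l]}=\theta_*+l\epsilon b^2\xi .$$
Plant an anchor of mass $m/\log^2n$ at each of them. It remains to make the differences between consecutive centers of the sets $\mathcal D(\theta^{[l]})$ equal to $t^{[l+1]}-t^{[l]}$, up to $o_p(m/\log^2n)$.

Consider the convex cone generated by the vectors $\operatorname{sign}(\xi^{\mathsf T}z)z$, for interior $x$ with $\xi^{\mathsf T}z\ne0$. Its closure contains $\pm z$ for all interior points on the line $x_2=h$, and these vectors span $\xi^\perp$. The cone therefore contains the open half-space $\{t:\xi^{\mathsf T}t>0\}$. Consequently, each $(t^{[l+1]}-t^{[l]})/m$ is a strictly positive combination of finitely many generators that span $\mathbb R^3$.

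Take small cubes around the corresponding points. Over them, place bands centered at $(\theta^{[l]}+\theta^{[l+1]})/2$, of half-width $c\epsilon b^2$. An observation in such a band contributes $\operatorname{sign}(\xi^{\mathsf T}Z_i)Z_i$ to the $l$th difference of centers, and nothing to the other two differences.

Apply (S.14) to that difference. The first term is $O(\epsilon m)$, and the anchors contribute $o(m)$. A strictly positive representation by spanning vectors persists under small changes of the vectors and the target. For small cubes and small $\epsilon$, we can thus choose masses $m_r=O(m)$, depending on $\mathbf Y$, so that the difference is
$$t^{[l+1]}-t^{[l]}+O_p(mb).$$

Hence $Q(\mathcal A)\to1$ with $\mu=cm/\log^2n$. In (S.13), the anchors contribute $O(m/\log n)$ and the other bands contribute $O(m)$. Now apply (S.11) and Lemma S5. ∎

### S4. Proofs of the screening results

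*Proof of Theorem 4.* Theorem 3 with $\ell=C\log n$ gives $\widehat T_l/T_l\to1$ in probability for each signal. Given $\mathbf Y$, the number of noise utilities above $\nu$ is binomial. By Theorem 1, its mean is
$$(p-s)\exp[-\{1+o_p(1)\}I_n(\nu)].$$

For (a), take $\nu=(1-\epsilon/4)T_{\min}$. The mean tends to zero.

For (b), take $\nu=(1+\epsilon/4)T_{\min}$. With probability tending to one, the mean exceeds $\exp\{cI_n(T_{\min})\}$, which grows faster than any power of $n$. The count then exceeds $d_n$.

For (c), take $\nu=Cn$, larger than twice every $T_l$, and use $I_n(Cn)\sim\gamma\sqrt n\log n$. ∎

*Proof of Corollary 1.* By Theorem 3, the signal utilities are $O_p(n)$. By Theorem 2 and the same binomial argument, more than $n$ noise utilities exceed $n^2$ with probability tending to one. ∎

*Proof of Corollary 2.* Apply Theorem 3 with $\ell=C\log(np)$ and take a union bound over the groups. ∎

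*Proof of Theorem 5.* Suppose that the noise takes $M$ values. The responses in the strip of Lemma S3 lie in $M$ intervals, each of length $6R\widehat\sigma_1/\sqrt n$. On $\mathcal Y_n\cap\mathcal E(c_\epsilon n)$, we therefore have
$$c\sqrt n\le CM(\sqrt n\,\widehat\sigma_1+\log n).$$
Thus $\inf_\Delta\widehat\sigma_1\ge c/M$ for large $n$. If $\mathcal E(\ell)$ also holds, then (S.3) gives $\widehat T\le CM^2\ell$.

The event $\mathcal Y_n$ is common to all covariates, so its complement is counted only once. A union bound with $\ell=C\log(np)$ shows that all noise utilities are at most $C\log(np)$ with probability tending to one. By Theorem 3 with $\ell=C\log n$, each signal utility is at least $T_{\min}/8$ with probability tending to one. ∎
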